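# A Universal Function of Two Variables for Bounded Uniformly Pseudoconvex Functions

Claude

*Autonomous unpublished manuscript*

We construct a locally Lipschitzian quasiconvex function $U$ of two real variables with the following property. A bounded function on a convex subset of an arbitrary vector space satisfies Jensen's inequality up to a constant $\kappa$ if, and only if, it is obtained by minimizing a maximum of finitely many copies of $U$ under a convex constraint which keeps the new variables bounded. The number of copies depends on $\kappa$ only. The result applies to any Lipschitzian quasiconvex function on a Banach space near a point around which its slope stays away from zero. Functions of one variable cannot replace $U$. When the uniformity assumption is dropped, no countable family of upper semicontinuous quasiconvex functions yields such a representation for all Lipschitzian quasiconvex functions on a disc.

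Keywords: convexifiable function, lower subdifferential, performance function, pseudoconvex function, quasiconvex function, superposition

2020 Mathematics Subject Classification: 26B25, 26B40, 52A41, 90C26

## 1. Introduction

Our aim is to find out which functions can be reached by the operations of quasiconvex calculus. In [13] Penot and Zălinescu give subdifferential rules for composition with linear maps and with nondecreasing functions, for suprema, for performance functions and for the sublevel-convolution. Such rules reduce the study of a function to that of its pieces. One would therefore like to know which pieces are needed, besides convex functions, if only finitely many may be used.

The classical form of this question is due to de Finetti [5] and Fenchel [7]. It allows a single operation: is a given quasiconvex function an increasing transform of a convex one? The answer is negative already for $x_2/x_1$, and criteria are given in [4], [8], [15]. Agrawal and Boyd [1] build quasiconvex programs from a library of basic functions, which is enlarged when the need arises. Approximate representations are studied in [12]. We know of no earlier result in which a fixed library of functions of two variables gives exact representations for a class as wide as the following one.

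Let $D$ be a convex subset of a real vector space and let $\kappa\ge1$. We say that $f:D\to\mathbb R$ is *$\kappa$-pseudoconvex* if

$$f((1-\lambda)x+\lambda y)\le f(x)+\frac{\kappa\lambda}{1-\lambda+\kappa\lambda}\,\big(f(y)-f(x)\big)\tag{1.1}$$

whenever $x,y\in D$, $f(x)\le f(y)$ and $\lambda\in[0,1]$. We call it *uniformly pseudoconvex* if this holds for some $\kappa$. The case $\kappa=1$ is convexity, and the limit $\kappa\to\infty$ of (1.1) is quasiconvexity. For instance, a pseudoconvex function of class $C^1$ on $\mathbb R^n$ is uniformly pseudoconvex on each compact convex set containing none of its minimizers.

Our main result is that there is one quasiconvex function $U:\mathbb R^2\to\mathbb R$ such that the bounded uniformly pseudoconvex functions are exactly the functions

$$f(x)=\min\{U(y_1)\vee\dots\vee U(y_N)\mid (x,y_1,\dots,y_N)\in C\},\tag{1.2}$$

where $C$ is a convex set whose projection on $(\mathbb R^2)^N$ is bounded. The set $C$ depends on $f$, but $N$ depends only on $\kappa$. The space may be infinite dimensional.

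This is an analogue of Kolmogorov's superposition theorem [9], with convex constraints in the role of addition. It cannot be deduced from that theorem, because sums destroy quasiconvexity.

Section 2 relates uniformly pseudoconvex functions to the lower subdifferential of Plastria [14] and to the class $\mathcal C(x_0)$ of [13]. Section 3 contains the main construction, and Section 4 the proof of (1.2). Section 5 shows that functions of one variable do not suffice, that $N$ must grow with $\kappa$, and that uniformity cannot be dropped, even if $U$ is replaced by countably many upper semicontinuous (u.s.c.) quasiconvex functions of any finite numbers of variables.

## 2. Uniformly pseudoconvex functions

Throughout, $D$ is a nonempty convex subset of a real vector space $X$. We set $\mathbb P:=\,]0,\infty[$ and

$$\theta_\kappa(r):=r\vee\kappa r\qquad(r\in\mathbb R).$$

Given reals $r_i$ and convex weights $\lambda_i$, the function $t\mapsto\sum_i\lambda_i\theta_\kappa(r_i-t)$ is continuous and decreasing. Its zero is an expectile of the $r_i$ in the sense of [11]. The next lemma says that (1.1) is Jensen's inequality with this expectile in place of the mean.

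**Lemma 2.1.** *A function $f:D\to\mathbb R$ is $\kappa$-pseudoconvex iff, for each convex combination $x=\sum_i\lambda_ix_i$ of points of $D$ and each $t\in\mathbb R$,*

$$\sum_i\lambda_i\theta_\kappa(f(x_i)-t)\le0\ \Longrightarrow\ f(x)\le t.\tag{2.1}$$

*Equivalently, $\sum_i\lambda_i\theta_\kappa(f(x_i)-f(x))\ge0$ for each such combination.*

Proof. Both conditions say that $f(x)$ is at most the expectile $t$ of the $f(x_i)$. For two points this is (1.1).

Assume (1.1), so that $f$ is quasiconvex. Take a combination with positive weights, let $t$ be the expectile, and put $a_i:=\theta_\kappa(f(x_i)-t)$ and
$$\sigma:=\sum_{a_j>0}\lambda_ja_j=\sum_{a_i<0}\lambda_i|a_i|.$$
When $a_i<0<a_j$, the two-point case shows that $x_{ij}:=(a_jx_i+|a_i|x_j)/(a_j+|a_i|)$ lies in $[f\le t]$. Hence
$$x=\sum_{a_i=0}\lambda_ix_i+\sum_{a_i<0<a_j}\sigma^{-1}\lambda_i\lambda_j(a_j+|a_i|)\,x_{ij}$$
is a convex combination of points of $[f\le t]$. (The second sum is empty if $\sigma=0$.) □

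**Proposition 2.2.** *As long as the result is finite, $\kappa$-pseudoconvexity is preserved by composition with an affine map, by suprema and by taking performance functions over convex sets, hence by sublevel-convolution. If $f$ is $\kappa$-pseudoconvex and the difference quotients of $\varphi:\mathbb R\to\mathbb R$ lie in $[c,c']\subset\mathbb P$, then $\varphi\circ f$ is $(\kappa c'/c)$-pseudoconvex.*

Proof. The cases of affine maps and suprema follow at once from (2.1).

Let $p(x):=\inf\{F(x,z)\mid(x,z)\in C\}$, with $F$ $\kappa$-pseudoconvex on the convex set $C$. Suppose $\sum_i\lambda_i\theta_\kappa(p(x_i)-t)\le0$. Given $\varepsilon>0$, pick $z_i$ with $(x_i,z_i)\in C$ and $F(x_i,z_i)\le p(x_i)+\varepsilon$. Then (2.1), applied to $F$ and $t+\varepsilon$, gives $p(\sum_i\lambda_ix_i)\le t+\varepsilon$.

The last assertion follows from the inequality $\theta_{\kappa c'/c}(\varphi(s)-\varphi(t))\ge c'\theta_\kappa(s-t)$. □

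Suppose now that $X$ is locally convex. The Greenberg–Pierskalla subdifferential $\partial^*f(x_0)$ consists of the $x^*\in X^*$ with $\langle x^*,x-x_0\rangle<0$ on $[f<f(x_0)]$. The lower subdifferential $\partial^<f(x_0)$ consists of those with $\langle x^*,x-x_0\rangle\le f(x)-f(x_0)$ on the same set. Assertion (ii) below extends [13, Prop. 4.1], which is the convex case.

**Proposition 2.3.** (i) *The function $f$ is $\kappa$-pseudoconvex if for each $x_0\in D$ there is $x^*\in X^*$ such that*

$$\langle x^*,x-x_0\rangle\le\theta_\kappa(f(x)-f(x_0))\qquad\forall x\in D.\tag{2.2}$$

(ii) *Let $f$ be $\kappa$-pseudoconvex and let $x_0\in D$ be a nonminimizer with $\mathbb P(D-x_0)=X$. Then each element of $\partial^*f(x_0)$ has a positive multiple satisfying (2.2). In particular $\partial^*f(x_0)=\mathbb P\,\partial^<f(x_0)$, that is, $f\in\mathcal C(x_0)$.*

Proof. (i) If $x_0=\sum_i\lambda_ix_i$, write (2.2) at each $x_i$, take the convex combination and use Lemma 2.1.

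(ii) Let $x^*\in\partial^*f(x_0)$, and let $S\subset\mathbb R^2$ be the convex hull of the points $(\langle x^*,x-x_0\rangle,\theta_\kappa(f(x)-f(x_0)))$, $x\in D$. If $(\alpha,\beta)\in S$ and $\beta<0$, the corresponding convex combination lies in $[f<f(x_0)]$ by Lemma 2.1, so $\alpha<0$. Separating $S$ from $\mathbb R_+\times(-\mathbb P)$, we get $(\mu,\nu)\in\mathbb R_+^2\setminus\{0\}$ with $\mu\alpha\le\nu\beta$ on $S$.

Since $S$ has a point with $\beta<0$, we have $\mu>0$. Since $x^*\ne0$ and $D-x_0$ is absorbing, $S$ has a point with $\alpha>0$, so $\nu>0$. Thus $(\mu/\nu)x^*$ satisfies (2.2). □

The next result shows how wide the class is. The *slope* of $f$ at $x$ is $\limsup_{y\to x}(f(x)-f(y))/\|x-y\|$.

**Proposition 2.4.** *Let $X$ be a Banach space with open unit ball $B_X$, let $D$ be bounded, and let $\rho,c>0$ and $m\in\mathbb R\cup\{-\infty\}$. Let $f$ be quasiconvex and $L$-Lipschitzian on $\Omega:=D+2\rho B_X$, with slope greater than $c$ at each point of $[f>m]$. Then $f\vee m$ is uniformly pseudoconvex on $D$.*

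Proof. Put $\Delta:=\rho\vee\operatorname{diam}D$. We check (2.2) for $f\vee m$ at $x_0\in D$. Let $t:=f(x_0)$. If $t\le m$, take $x^*=0$.

Otherwise $[f<t]$ is open, convex and nonempty. So there is $u\in X^*$ of norm one such that $f\ge t$ on $\Omega^+:=\{x\in\Omega\mid\langle u,x-x_0\rangle\ge0\}$. Let $x\in D$ and $d:=\langle u,x-x_0\rangle$.

If $d>0$, the closed ball with center $x$ and radius $r:=\rho d/\Delta$ lies in $\Omega^+$. If we had $f(x)-t<cr$, Ekeland's principle [6] would give an interior point $y$ of this ball minimizing $f+c\|\cdot-y\|$ on it. This contradicts the assumption on the slope. Hence $f(x)-t\ge c\rho d/\Delta$.

If $-\rho\le d\le0$, the distance from $x$ to $\Omega^+$ is $|d|$, so $f(x)-t\ge Ld$. If $d<-\rho$, then $f(x)-t\ge-L\Delta\ge L\Delta d/\rho$.

Thus (2.2) holds with $x^*=(L\Delta/\rho)u$ and $\kappa=1\vee L\Delta^2/(c\rho^2)$. □

## 3. An asymmetric kernel

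To three functions $p,w,r:\mathbb R\to\mathbb R$ we attach the kernel

$$e(t,s):=r(s)-r(t)+w(t)\,(p(s)-p(t)).$$

Consider the plane curve $z(s):=(p(s),s+r(s))$. Then $s-t+e(t,s)$ is the height of $z(s)$ above the line of slope $-w(t)$ through $z(t)$. We want earlier points to lie moderately below this line, and later points to lie, on average, far above it.

**Proposition 3.1.** *For each $\gamma\ge1$ there are bounded continuous functions $p,w,r$, numbers $M,\delta_0>0$ and an integer $N$ such that*

$$|e(t,s)|\le\tfrac12(t-s)\qquad\text{for }s\le t,\tag{3.1}$$

$$-\tfrac12(s-t)\le e(t,s)\le M(s-t)\qquad\text{for }s\ge t,\tag{3.2}$$

$$\frac1N\sum_{j=1}^N e\Big(t+\frac jN,s+\frac jN\Big)\ge\gamma(s-t)\qquad\text{for }0\le s-t\le\delta_0.\tag{3.3}$$

*One can take $N\le\exp(c\gamma)$, with $c$ an absolute constant.*

The functions $p$ and $w$ will be sums of bumps of width $T$ and height $\sqrt T$, as in Assouad's embedding [2]. The kernel $e$ will be the remainder of the Stieltjes integral of $w\,dp$, at the critical exponent where Young's estimate [17] is no longer available. Each fast drop of $w$ is placed just before a fast rise of $p$, which creates the asymmetry. Smaller bumps are removed near these places, which keeps the different scales from interacting.

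Fix an integer $K\ge2$ and put
$$b:=16^4,\qquad\eta:=b^{-K},\qquad T_k:=b^{-k}\ \ (k\ge0),\qquad\sigma_{lk}:=(T_k/T_l)^{1/4}=16^{\,l-k}\ \ (l<k).$$
In this section $C$ denotes absolute constants. *They do not depend on $K$.*

Let $\Phi:\mathbb R\to[-1,1]$ vanish outside $[0,3/8]$ and be affine between the consecutive nodes
$$0,\ \ \eta,\ \ \tfrac18,\ \ \tfrac3{16},\ \ \tfrac5{16},\ \ \tfrac38,\qquad\text{with values}\qquad0,\ \ 1,\ \ 1,\ \ -a,\ \ -a,\ \ 0,$$
where $a:=(5-16\eta)/6$. Then $\int\Phi=0$ and the total variation of $\Phi$ is at most $4$. Moreover $|\Phi'|\le1/\eta$ everywhere and $|\Phi'|\le32$ outside $[0,\eta]$.

A *cell of rank $k$* is an interval $[iT_k,(i+1)T_k]$ with $i\in\mathbb Z$. If $c$ is its center, its *core* is $[c-\eta T_k,c+\eta T_k]$. The cell is *active* if, for each rank $l$ with $1\le k-l\le4K$, its distance to the centers of the cells of rank $l$ is at least $2\sigma_{lk}T_l$.

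On an active cell of rank $k$ with center $c$ we set
$$p_k(t):=\sqrt{T_k}\,\Phi\Big(\frac{t-c}{T_k}\Big),\qquad w_k(t):=\sqrt{T_k}\,\Phi\Big(\frac{c-t}{T_k}\Big).$$
On the other cells of rank $k$ we set $p_k=w_k=0$. Note that $p_kw_k=0$.

The proof of the proposition relies on two lemmas.

**Lemma 3.2.** *Let $l<k$, let $g\in\{p_l,w_l\}$ and let $J$ be an active cell of rank $k$. Then $g$ is affine on $J$. On any interval $I$ of length $\delta$ which meets $J$, the variation of $g$ is at most $32\,\delta/(\sigma_{lk}\sqrt{T_l})$.*

Proof. The nodes of $g$ are multiples of $T_{l+1}$, except for the ends of cores, which are multiples of $T_{l+K}$.

If $k-l>4K$, no node is interior to $J$. Also $\sigma_{lk}<\eta$, so the estimate follows from $|g'|\le1/(\eta\sqrt{T_l})$.

If $k-l\le4K$, then $\sigma_{lk}\ge\eta$, so $J$ is at distance at least $\sigma_{lk}T_l$ from the cores of rank $l$. Again $g$ is affine on $J$. If $I$ meets none of these cores, the variation is at most $32\delta/\sqrt{T_l}$. Otherwise $\delta\ge\sigma_{lk}T_l$, and the variation is at most $4\sqrt{T_l}\,(\delta/T_l+2)\le12\delta/(\sigma_{lk}\sqrt{T_l})$. □

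For such $g$ and for $h\in\{p_k,w_k\}$, it follows that $\int h\,dg$ vanishes over each cell of rank $k$. In an integral over an arbitrary bounded interval $I$ only two end pieces remain, so that

$$\Big|\int_Ih\,dg\Big|\le4\sqrt{T_kT_l}.\tag{3.4}$$

Given $\delta>0$, we call a rank $k$ *small* if $T_k\le16\delta$, and *large* otherwise.

**Lemma 3.3.** *Let $I$ be a compact interval of length $\delta>0$. For $l<k$, let $Y_{lk}$ be the largest of the numbers $|\int_I(h-h(\xi))\,dg|$, where $g\in\{p_l,w_l\}$, $h\in\{p_k,w_k\}$ and $\xi$ is an end of $I$. Then $\sum_{l<k}Y_{lk}\le C\delta$.*

Proof. Let $\omega_k\sqrt{T_k}$ be the larger of the oscillations of $p_k$ and $w_k$ on $I$. Then $\omega_k\le2$, and $\omega_k=0$ unless $I$ meets an active cell of rank $k$. Relation (3.4) and Lemma 3.2 give, respectively,
$$Y_{lk}\le6\sqrt{T_kT_l},\qquad Y_{lk}\le32\,\delta\,\sigma_{lk}\,\omega_k.$$

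By the first bound, the pairs with $l$ small contribute at most $C\sum_{l\text{ small}}T_l\le C\delta$. By the second, the pairs with $l$ large and $k$ small contribute at most $C\delta$, since the sum of $16^{\,l-k}$ over these pairs is less than $1$.

As $\sum_{l<k}\sigma_{lk}\le1$ for each $k$, it remains to show that $\sum_{k\text{ large}}\omega_k\le C$. If $I$ meets no core of an active cell of rank $k$, then $\omega_k\le32\delta/T_k$. If $\eta T_k\ge\delta$, then $\omega_k\le\delta/(\eta T_k)$. These two cases give geometric series with sums at most $C$.

At most one large rank falls under neither case. Indeed, suppose $k<k'$ both do. Then $\eta T_k<\delta<T_{k'}$, so $k'-k<K$. The interval $I$ meets both a core of rank $k$ and an active cell of rank $k'$. The distance from this cell to a center of rank $k$ is therefore at most
$$\delta+\eta T_k<2\delta<T_{k'}<2\sigma_{kk'}T_k.$$
This contradicts the definition of an active cell. □

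Proof of Proposition 3.1. Put
$$p:=\sum_kp_k,\qquad w:=\sum_kw_k,\qquad r(t):=-\sum_{l\ne k}\int_0^tw_l\,dp_k.$$
By (3.4), after an integration by parts when $l<k$, the terms of the last series are bounded by $C\sqrt{T_kT_l}$. So the three series converge absolutely and uniformly to bounded continuous functions. Since $p_kw_k=0$,
$$e(t,s)=\sum_kw_k(t)p_k(s)+\sum_{l\ne k}\int_t^s(w_l(t)-w_l)\,dp_k.$$

Let $\delta:=|s-t|>0$. The integrals with $l>k$ are of the form considered in Lemma 3.3. So are those with $l<k$, since integration by parts turns them into $\int_t^s(p_k-p_k(s))\,dw_l$. In the first sum, the small ranks contribute at most $\sum_{k\text{ small}}T_k\le C\delta$. Hence, for an absolute constant $C_0>0$,

$$|e(t,s)-d(t,s)|\le C_0\delta,\qquad\text{where }\ d(t,s):=\sum_{k\text{ large}}w_k(t)p_k(s).\tag{3.5}$$

Suppose $k$ is large and $w_k(t)p_k(s)\ne0$. Both $p_k$ and $w_k$ vanish within $T_k/8$ of the ends of the cells, and $\delta<T_k/16$. So $t$ and $s$ lie in the same active cell, and its center $c$ satisfies $t<c<s$. Therefore $d(t,s)=0$ when $s<t$. When $s>t$, each large rank satisfies
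$$0\le w_k(t)p_k(s)\le T_k\min\{1,\delta/(\eta T_k)\}^2,$$
whence $0\le d(t,s)\le4\delta/\eta$.

We turn to the averages. Let $N:=b^{5K}+1$ and $\delta_0:=b^{-5K}$, and let $s=t+\delta$ with $0<\delta\le\delta_0$. At least $K-1$ ranks $k$ satisfy
$$16\delta<T_k\le\delta/(4\eta),$$
and all of them exceed $4K$. Fix one of them and put $T:=T_{k-4K}$.

The family of active cells of rank $k$ is $T$-periodic. The proportion of inactive cells is at most $\sum_{l<k}(4\sigma_{lk}+2\sigma_{lk}^4)\le1/2$. So each period contains at least $T/(2T_k)$ active cells. In an active cell with center $c$,
$$w_k(t')\,p_k(t'+\delta)=T_k\qquad\text{for }t'\in[c-\delta+\eta T_k,\ c-\eta T_k],$$
and this interval has length at least $\delta/2$.

The integer $1/T$ is prime to $N$. Hence, modulo $T$, the $N$ points $t+j/N$ are equally spaced, with step $T/N\le\eta T_k\le\delta/4$. Each of the above intervals contains at least $N\delta/(4T)$ of them. So the rank $k$ contributes at least
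$$\frac1N\cdot\frac T{2T_k}\cdot\frac{N\delta}{4T}\cdot T_k=\frac\delta8$$
to the average of $d(t+j/N,s+j/N)$. All terms of $d$ being nonnegative, this average is at least $(K-1)\delta/8$.

Finally, divide $w$ and $r$ by $2C_0$. Then (3.5) gives (3.1) and (3.2). It also gives (3.3) as soon as $K-1\ge16C_0(\gamma+\frac12)$. □

## 4. The universal function

**Theorem 4.1.** *There is a quasiconvex function $U:\mathbb R^2\to\mathbb R$, Lipschitzian and uniformly pseudoconvex on each bounded convex set, with the following properties.*

(i) *For each $\kappa\ge1$ there is an integer $N\le\exp(c\kappa)$, where $c$ is an absolute constant, such that every bounded $\kappa$-pseudoconvex function $f$ on a convex subset $D$ of a real vector space can be written*

$$f(x)=\min\{U(y_1)\vee\dots\vee U(y_N)\mid(x,y_1,\dots,y_N)\in C\}\qquad(x\in D),\tag{4.1}$$

*where $C\subset D\times(\mathbb R^2)^N$ is convex and has a bounded projection on $(\mathbb R^2)^N$.*

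(ii) *Conversely, every function $f:D\to\mathbb R$ of this form is bounded and uniformly pseudoconvex.*

We first turn a kernel into a function on the plane, and then merge countably many such functions.

**Lemma 4.2.** *Let $p,w,r$ be bounded and satisfy (3.1) and (3.2). Put $z(s):=(p(s),s+r(s))$ and, for $y=(y',y'')\in\mathbb R^2$,*
$$\ell_t(y):=y''-t-r(t)+w(t)(y'-p(t)).$$
*Then there are a Lipschitzian uniformly pseudoconvex function $V:\mathbb R^2\to\mathbb R$ and a constant $c_1$ such that, for all $s,t,y$,*
$$V(z(s))=s,\qquad\ell_t\le0\ \text{ on }[V\le t],\qquad V(y)\le y''+c_1(1+|y'|).$$

Proof. Let $\chi(\alpha):=\min\{2\alpha,\ \alpha/(1+M)\}$ and
$$V(y):=\sup_{t\in\mathbb R}\ \big(t+\chi(\ell_t(y))\big).$$
As $\chi(\alpha)\le\alpha$, the upper bound holds and $V$ is finite. The functions $t+\chi\circ\ell_t$ have a common Lipschitz constant and are $2(1+M)$-pseudoconvex by Proposition 2.2. So $V$ has both properties too.

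If $V(y)\le t$, then $\chi(\ell_t(y))\le0$, hence $\ell_t(y)\le0$.

Finally, $\ell_t(z(s))=s-t+e(t,s)$. This is at most $(s-t)/2$ for $s\le t$, and at most $(1+M)(s-t)$ for $s\ge t$. In both cases $t+\chi(\ell_t(z(s)))\le s$, with equality for $t=s$. □

**Lemma 4.3.** *There is a quasiconvex function $U:\mathbb R^2\to\mathbb R$, Lipschitzian and uniformly pseudoconvex on each bounded convex set, with the following property. For each $\kappa\ge1$ there is $N\le\exp(c\kappa)$ such that, for each $R>0$, one can find continuous curves $\zeta_1,\dots,\zeta_N:[-R,R]\to\mathbb R^2$ and affine functions $L_{j,t}$ on $\mathbb R^2$ satisfying, for $s,t\in[-R,R]$,*

$$U(\zeta_j(s))=s,\qquad L_{j,t}\le0\ \text{ on }[U\le t],\qquad\sum_{j=1}^NL_{j,t}(\zeta_j(s))\ge\theta_\kappa(s-t).\tag{4.2}$$

Proof. For each integer $\gamma\ge1$ take $p,w,r,N,\delta_0$ from Proposition 3.1. For integers $\Lambda\ge1$ and $1\le j\le N$, consider the triple
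$$p(\cdot/\Lambda+j/N),\qquad\Lambda w(\cdot/\Lambda+j/N),\qquad\Lambda r(\cdot/\Lambda+j/N).$$
Its kernel is $\Lambda e(t/\Lambda+j/N,\,s/\Lambda+j/N)$, so it satisfies (3.1) and (3.2).

Enumerate the indices $(\gamma,\Lambda,j)$ by $i=1,2,\dots$. Let $z_i,\ell_{i,t},V_i$ be given by Lemma 4.2, let $\Lambda_i$ be the corresponding value of $\Lambda$, and put $\Gamma_i:=z_i([-\Lambda_i,\Lambda_i])$.

The affine maps
$$A_\tau(y',y''):=(y'+\tau,\ y''-2\tau y'-\tau^2)$$
form a one-parameter group. By the upper bound in Lemma 4.2, $V_i\circ A_\tau\to-\infty$ uniformly on bounded sets as $|\tau|\to\infty$. So we can choose $\tau_1,\tau_2,\dots$ successively in such a way that:

- $V_i\circ A_{-\tau_i}\le-i$ on the disc with center $0$ and radius $i$;
- $V_i\circ A_{-\tau_i}\le-\Lambda_k$ on $A_{\tau_k}(\Gamma_k)$ whenever $k\ne i$.

Put
$$U:=\sup_i\ V_i\circ A_{-\tau_i}.$$
On each bounded set this is the maximum of finitely many terms, so $U$ has the announced regularity. Moreover $U(A_{\tau_i}z_i(s))=s$ for $|s|\le\Lambda_i$, and $\ell_{i,t}\circ A_{-\tau_i}\le0$ on $[U\le t]$.

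Given $\kappa$, take $\gamma:=\lceil2\kappa\rceil$; this fixes $N$ and $\delta_0$. Given $R$, take an integer $\Lambda\ge R\vee(2R/\delta_0)$. If $i$ is the number of $(\gamma,\Lambda,j)$, set
$$\zeta_j:=A_{\tau_i}\circ z_i,\qquad L_{j,t}:=\tfrac2{3N}\,\ell_{i,t}\circ A_{-\tau_i}.$$
For $s\le t$, the sum in (4.2) is at least $s-t$ by (3.1). For $0\le s-t\le2R$, it is at least $\frac23(1+\gamma)(s-t)\ge\kappa(s-t)$ by (3.3). □

Proof of Theorem 4.1. Let $U$ be the function of Lemma 4.3. Assertion (ii) follows from Proposition 2.2.

For (i), choose $R>\sup|f|$ and set
$$C:=\operatorname{co}\{(x,\zeta_1(f(x)),\dots,\zeta_N(f(x)))\mid x\in D\}.$$
The generating points show that the value $f(x)$ is attained in (4.1).

Suppose $(x,y_1,\dots,y_N)\in C$ and $\max_jU(y_j)<f(x)$. Choose $t\in[-R,R]$ with $\max_jU(y_j)\le t<f(x)$. Write $x=\sum_i\lambda_ix_i$ and $y_j=\sum_i\lambda_i\zeta_j(f(x_i))$, with convex weights $\lambda_i$ and $x_i\in D$. By (4.2),
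$$0\ge\sum_jL_{j,t}(y_j)=\sum_i\lambda_i\sum_jL_{j,t}\big(\zeta_j(f(x_i))\big)\ge\sum_i\lambda_i\theta_\kappa(f(x_i)-t).$$
Lemma 2.1 gives $f(x)\le t$, a contradiction. □

**Corollary 4.4.** (i) *Let $f$ be a real-valued function defined near a point $x_0$ of a Banach space, and suppose $x_0$ is not a local minimizer. Then $f$ has the form (4.1) on some ball around $x_0$ iff, on some ball around $x_0$, it is quasiconvex and Lipschitzian and its slope has a positive lower bound.*

(ii) *Let $f$ be pseudoconvex and of class $C^1$ on an open convex set $\Omega\subset\mathbb R^n$, and let $D\subset\Omega$ be compact and convex. Then $f\vee m$ has the form (4.1) on $D$ for each real $m>\inf_\Omega f$. So does $f$ itself if $D$ contains no minimizer of $f$ on $\Omega$.*

Proof. Assertion (ii) and the sufficiency in (i) follow from Proposition 2.4 and Theorem 4.1.

Conversely, let $f$ be $\kappa$-pseudoconvex with finite oscillation $\omega$ on the ball of radius $2\rho$ around $x_0$. Let $x\ne x'$ be within $\rho/2$ of $x_0$, and let $y$ be the point at distance $\rho$ from $x$ on the half-line from $x$ through $x'$. Applying (1.1) on $[x,y]$ gives $f(x')-f(x)\le\kappa\omega\|x'-x\|/\rho$.

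Next, pick $x_1$ in the ball with $f(x_1)<f(x_0)$. By (1.1), the slope at each $y$ near $x_0$ is at least $(f(y)-f(x_1))/(\kappa\|y-x_1\|)$. □

**Remark 4.5.** An unbounded $\kappa$-pseudoconvex function can still be expressed with functions of at most two variables which depend only on $\kappa$. Take $\gamma:=\lceil4\kappa\rceil$ and $\Lambda\ge4\kappa/\delta_0$, with the corresponding $z_j,\ell_{j,t},V_j$ $(1\le j\le N)$. Since $\exp(\alpha)-1\ge2\kappa\alpha$ for $\alpha\ge4\kappa$, relations (3.1)–(3.3) give
$$\tfrac2{3N}\sum_j\ell_{j,t}(z_j(s))+\exp(s-t)-1\ge2\theta_\kappa(s-t)\qquad\forall s,t\in\mathbb R.$$
Add a coordinate $y_0=\exp f(x)$ to the generating points of $C$. The same proof then yields $f(x)=\min\{\log y_0\vee V_1(y_1)\vee\dots\vee V_N(y_N)\mid(x,y)\in C\}$.

## 5. The limits of the representation

We now allow arbitrary rescalings and other basic functions. Let $g_i:\mathbb R^{m_i}\to\overline{\mathbb R}$ $(1\le i\le N)$ be u.s.c. and quasiconvex. A *representation* of $f$ by $g_1,\dots,g_N$ is a formula

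$$f(x)=\inf\{\varphi_1(g_1(z_1))\vee\dots\vee\varphi_N(g_N(z_N))\mid(x,z)\in C\}.\tag{5.1}$$

Here $d:=\sum_im_i$ is its *number of variables*, $C\subset X\times\mathbb R^d$ is convex, and $f$ is taken to be $\infty$ outside its domain. Each $\varphi_i:\overline{\mathbb R}\to\overline{\mathbb R}$ is nondecreasing and right-continuous, with $\varphi_i(\infty)=\infty$. The representation is *bounded* if the projection of $C$ on $\mathbb R^d$ is bounded.

A convex function is represented by the identity of $\mathbb R$, with $C$ its epigraph. The form (5.1) is preserved by composition with affine maps (take a preimage of $C$), by finite suprema (take a fibered product), by performance functions (take a projection) and by composition with functions like the $\varphi_i$. So it covers all expressions built with these operations, sublevel-convolutions included.

For a suitable nondecreasing $\psi_i:\mathbb R\to\overline{\mathbb R}$, the set $Q_i(t):=[\varphi_i\circ g_i<t]$ equals $[g_i<\psi_i(t)]$. It is open and convex, and

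$$[f<t]=\{x\mid(x,z)\in C\ \text{ for some }z\in Q_1(t)\times\dots\times Q_N(t)\}.\tag{5.2}$$

We shall use the following form of the Lagrange multiplier rule.

**Lemma 5.1.** *Let $C\subset X\times\mathbb R^d$ be convex and let $Q=\prod_iQ_i$ be a product of open convex sets. Suppose $S:=\{x\mid(x,z)\in C\text{ for some }z\in Q\}$ is nonempty. If $u$ is an affine function with $u\le0$ on $S$, there are affine functions $\ell_i$ such that $\sup_{Q_i}\ell_i=0$ and $u(x)\le\sum_i\ell_i(z_i)$ on $C$.*

Proof. The convex set $\{(z,u(x))\mid(x,z)\in C\}$ misses the open convex set $Q\times\mathbb P$. So there is $(\lambda,\mu)\ne0$ with
$$\langle\lambda,z'\rangle-\mu\alpha\le\langle\lambda,z\rangle-\mu u(x)\qquad\forall\,(x,z)\in C,\ z'\in Q,\ \alpha>0.$$
Clearly $\mu\ge0$. If $\mu=0$, the nonzero form $\lambda$ would attain its supremum over the open set $Q$. So we may take $\mu=1$ and $\ell_i:=\langle\lambda_i,\cdot\rangle-\sup_{Q_i}\langle\lambda_i,\cdot\rangle$. □

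The number two in Theorem 4.1 is optimal.

**Example 5.2.** *The function $f(x):=x_2/x_1$ on $[1,2]\times[-2,2]$ is $2$-pseudoconvex and has no representation, bounded or not, by functions of one variable.*

Indeed, $u_t(x):=x_2-tx_1=x_1(f(x)-t)\le\theta_2(f(x)-t)$, so Proposition 2.3 (i) applies.

Suppose (5.1) holds with all $m_i=1$. For $|s|<1$ the $Q_i(s)$ are nonempty intervals whose ends are monotone in $s$. Choose $t\in\,]-1,1[$ such that each end is either infinite near $t$, or finite near $t$ and differentiable at $t$. Apply Lemma 5.1 to $u_t$ and the $Q_i(t)$. By (5.2),
$$\theta_2(s-t)=\sup_{[f<s]}u_t\le\sum_i\sup_{Q_i(s)}\ell_i\qquad(|s|<1).$$
The right-hand side vanishes at $s=t$ and is differentiable there. Its derivative would be at least $2$ and at most $1$, which is absurd.

The next theorem shows that $N$ in Theorem 4.1 cannot be bounded independently of $\kappa$, even in the plane, and that uniformity cannot be dropped.

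**Theorem 5.3.** *Let $\mathcal L$ be a countable family of u.s.c. quasiconvex functions, each defined on some finite dimensional space.*

(i) *For each $d$ there is a Lipschitzian uniformly pseudoconvex function on a disc of $\mathbb R^2$ which has no bounded representation with at most $d$ variables by members of $\mathcal L$.*

(ii) *There is a Lipschitzian quasiconvex function on a disc of $\mathbb R^2$ which has no bounded representation by members of $\mathcal L$.*

As in Vitushkin's work on superpositions (see [16]), the proof is a counting argument. The set $C$ and the rescalings are too numerous to be counted, so we encode only certain sequences of points of $C$. The next lemma does this with a bounded amount of information per point, on average. It combines an adaptive grid, as in quantized control [3], with a determinant identity familiar from least squares estimation [10].

**Lemma 5.4.** *For each $d\ge1$ there is an integer $B\ge1$ with the following property. Let $A\ge1$ and $q\ge1$. To each sequence $z^1,\dots,z^q\in\mathbb R^d$ with $|z^k|\le A$ one can attach sets $E_k\ni z^k$ in such a way that:*

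(a) *at most $B^qA^B$ different sequences $(E_1,\dots,E_q)$ occur;*

(b) *if $|\lambda|\le1$ and $|\langle\lambda,z^l-z^{l-1}\rangle|\le k-l+2$ for $2\le l<k$, then the oscillation of $\langle\lambda,\cdot\rangle$ on $E_k$ is at most $1/(4d)$.*

Proof. Let $\beta:=1/(100d^{3/2})$, $P:=[-\frac12,\frac12]^d$ and $z^0:=z^1$. Choose $\hat z^0\in\beta\mathbb Z^d$ with $z^0\in\hat z^0+\beta P$, and let $W_0$ be the identity matrix. For $k\ge1$ choose $n_k\in\mathbb Z^d$ such that
$$z^k\in E_k:=\hat z^k+\beta W_{k-1}^{1/2}P,\qquad\text{where }\ \hat z^k:=\hat z^{k-1}+\beta W_{k-1}^{1/2}n_k,$$
and put
$$W_k:=\tfrac14W_{k-1}+(\hat z^k-\hat z^{k-1})(\hat z^k-\hat z^{k-1})^{\mathsf T}.$$
The sets $E_k$ are determined by $\hat z^0,n_1,\dots,n_q$.

Given $\lambda$, let $v_k:=|W_k^{1/2}\lambda|$, so that $v_{k-1}\le2v_k$. For $k\ge1$ we have
$$|\langle\lambda,z^k-\hat z^k\rangle|\le\tfrac12\beta\sqrt d\,v_{k-1},\qquad|\langle\lambda,z^{k-1}-\hat z^{k-1}\rangle|\le\beta\sqrt d\,v_{k-1}.$$
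Hence

$$v_k\le\tfrac12v_{k-1}+|\langle\lambda,\hat z^k-\hat z^{k-1}\rangle|\le\tfrac34v_{k-1}+|\langle\lambda,z^k-z^{k-1}\rangle|.\tag{5.3}$$

For $\lambda$ as in (b) this gives $v_{k-1}\le1+\sum_{i\ge0}(3/4)^i(i+3)=25$. The oscillation on $E_k$ is then at most $25\beta\sqrt d=1/(4d)$.

For any unit vector $\lambda$, (5.3) gives $v_q\le1+8A\le9A$. Thus $\det W_q\le(9A)^{2d}$. Since $\det W_k=4^{-d}(1+4\beta^2|n_k|^2)\det W_{k-1}$, we obtain
$$\prod_{k=1}^q(1+4\beta^2|n_k|^2)\le\Pi:=4^{dq}(9A)^{2d}.$$
The sum $\Sigma:=\sum_{n\in\mathbb Z^d}(1+4\beta^2|n|^2)^{-d}$ is finite. Each sequence $(n_k)$ satisfying the last inequality contributes at least $\Pi^{-d}$ to the expansion of $\Sigma^q$. So there are at most $\Pi^d\Sigma^q$ such sequences. There are at most $(4A/\beta)^d$ choices of $\hat z^0$, and (a) follows. □

Proof of Theorem 5.3. (i) Let $F:=6Bd^2$, and let $u_1,\dots,u_F$ be equally spaced unit vectors of $\mathbb R^2$. By adding idle variables we may consider only representations with exactly $d$ variables. We shall move the sides of a polygon in an order which a given tuple of functions cannot reproduce.

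*Step 1: patterns.* Fix a tuple $g=(g_1,\dots,g_N)$ with $d$ variables, an integer $\Lambda\ge1$ and an interval $[a,a+\varepsilon]\subset[\frac32,2]$ with $\varepsilon>0$. Let $q$ be so large that $H:=\varepsilon/q\le1-\cos(2\pi/F)$. Put $t_n:=a+nH/F$ for $0\le n\le qF$.

A *pattern* is a sequence $\pi_1,\dots,\pi_q$ of permutations of $\{1,\dots,F\}$. Given a pattern, put $n(j,k):=(k-1)F+\pi_k(j)$. Let $h_j$ be the continuous function on $[a,a+\varepsilon]$ with $h_j(a)=a$ whose slope on $[t_{n-1},t_n]$ is $(F+1)/2$ if $n=n(j,k)$ for some $k$, and $1/2$ otherwise. Then $h_j(a+kH)=a+kH$ for each $k$. Set
$$S_n:=\{x\in\mathbb R^2\mid\langle u_j,x\rangle<h_j(t_n)\ \ \forall j\}.$$
Since $h_{j'}\ge(1-H)h_j$ for all $j,j'$, the set $S_n$ contains $\alpha u_j$ whenever $0\le\alpha<h_j(t_n)$.

Call the pattern *liftable* if there are a convex set $C\subset\mathbb R^2\times\mathbb R^d$ on which $|z|\le\Lambda$, and nondecreasing sequences $(\psi_i(n))_n$ in $\overline{\mathbb R}$, such that, with $Q(n):=\prod_i[g_i<\psi_i(n)]$:

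- $S_n=\{x\mid(x,z)\in C\text{ for some }z\in Q(n)\}$ for each $n$;
- $Q(0)$ contains a ball of radius $1/\Lambda$ whose center $\bar z$ satisfies $(0,\bar z)\in C$.

We claim that for $q$ large enough some pattern is not liftable.

*Step 2: encoding a liftable pattern.* Fix $j$. For each $k$, with $n:=n(j,k)$, the point $x^k:=(h_j(t_{n-1})+H/2)u_j$ lies in $S_n$. Choose $z^k\in Q(n)$ with $(x^k,z^k)\in C$.

Apply Lemma 5.1 to $Q(n-1)$ and $u(x):=(\langle u_j,x\rangle-h_j(t_{n-1}))/H$. Since $u(x^k)=1/2$ and $N\le d$, some index $i$ satisfies $\ell_i(z^k_i)\ge1/(2d)$. Call this $i$ the *label* of $(j,k)$, and put $\mu_k(z):=\ell_i(z_i)$.

All the functions given by the lemma are nonpositive on the factors of $Q(n-1)$. Hence $u(x)\le\mu_k(z)\le0$ for $(x,z)\in C$ with $z\in Q(n-1)$. This applies to $(x^l,z^l)$ for $l<k$ and to $(0,\bar z)$, and gives
$$-(k-l+1)\le\mu_k(z^l)\le0\quad(l<k),\qquad\mu_k(\bar z)\ge-2/H.$$
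As $\mu_k\le0$ on the ball around $\bar z$, we also get $|\nabla\mu_k|\le G:=2\Lambda/H$.

Apply Lemma 5.4 to the sequence $(Gz^k)_k$ with $A:=G\Lambda=2\Lambda^2q/\varepsilon$, and divide the resulting sets by $G$. We obtain sets $E_{j,k}\ni z^k$. By (b), with $\lambda=\nabla\mu_k/G$, the oscillation of $\mu_k$ on $E_{j,k}$ is at most $1/(4d)$. Thus $\mu_k>0$ on $E_{j,k}$, whereas $\mu_k(z)\le0$ whenever $g_i(z_i)<\psi_i(n-1)$. It follows that

$$\psi_i(n-1)\le\inf\{g_i(z_i)\mid z\in E_{j,k}\}<\psi_i(n),\tag{5.4}$$

where $n=n(j,k)$ and $i$ is the label of $(j,k)$.

*Step 3: counting.* Record the sets $E_{j,k}$, the label of each pair $(j,k)$, and the word whose $n$-th letter is the label of the pair with $n(j,k)=n$. These data determine the pattern. Indeed, by (5.4), among the pairs with a given label the infimum in (5.4) increases strictly with $n(j,k)$. This infimum depends only on $g_i$ and $E_{j,k}$, so the order of these pairs is known. The word then tells us which positions they occupy.

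There are at most $(B^qA^B)^Fd^{2qF}$ possible records. There are $(F!)^q\ge(F/3)^{qF}=(2Bd^2)^{qF}$ patterns. If all of them were liftable, we would have
$$2^q\le A^B=(2\Lambda^2q/\varepsilon)^B,$$
which fails for large $q$. This proves the claim.

*Step 4: the function.* There are countably many pairs $(g,\Lambda)$. Assign disjoint subintervals of $[\frac32,2]$ to them. On each of these, define the $h_j$ by a pattern which is not liftable for the corresponding pair. Put $h_j(t):=t$ elsewhere.

The difference quotients of $h_j$ lie in $[\frac12,\frac{F+1}2]$. By Proposition 2.2,
$$f_d(x):=\max_jh_j^{-1}(\langle u_j,x\rangle)$$
is $(F+1)$-pseudoconvex. It is also $2$-Lipschitzian, with $f_d\le1$ for $|x|\le1$ and $f_d\ge2$ for $|x|\ge4$.

Suppose that $f_d$ has a bounded representation by $g$ on the disc $|x|\le4$. As $0\in[f_d<\frac54]$ and the sets $Q_i(\frac54)$ are open, (5.2) shows that for all large $\Lambda$ the pattern chosen for $(g,\Lambda)$ is liftable. This is a contradiction.

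(ii) Let $\rho_d:=8^{-d}$ and
$$f(x):=\sup_{d\ge1}\ \rho_d\min\{1,\ (f_d(x/\rho_d)-1)\vee0\}.$$
This function is quasiconvex and $2$-Lipschitzian. Its $d$-th term is at most $\rho_d$, vanishes for $|x|\le\rho_d$ and equals $\rho_d$ for $|x|\ge4\rho_d$. Hence
$$[f<\rho_d(t-1)]=\rho_d\,[f_d<t]\qquad\text{for }\tfrac54\le t\le2.$$
Step 4 used only these sublevel sets of $f_d$. So, for each $d$, the function $f$ has no bounded representation with at most $d$ variables on the unit disc. □

**Remark 5.5.** Semicontinuity cannot be omitted from Theorem 5.3. Index all continuous quasiconvex functions $f_\omega$ on a closed disc $D$ by the points $\omega$ of the unit circle. Define $g$ on $\mathbb R^2\times\mathbb R^2$ by $g(\omega,x):=f_\omega(x)$ if $|\omega|=1$ and $x\in D$, by $g(\omega,x):=-\infty$ if $|\omega|<1$ and $x\in D$, and by $g:=\infty$ elsewhere. Then $g$ is quasiconvex, and each $f_\omega$ is its restriction to an affine subspace.
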